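# SPACE: Under Concentrability, Off-Policy Learning with Only a Realizable Policy Class Is Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

It is a long-standing question whether good data coverage and a realizable function class suffice for off-policy reinforcement learning. The answer is negative for independent transitions, and known positive results add Bellman completeness, a realizable dual variable, or structure on the dynamics. We show that, for trajectories of a known behavior policy, none of these is needed to avoid exponential dependence on the horizon $H$. For every fixed concentrability coefficient $C$ and accuracy $\epsilon$, and any class $\Pi$ that contains an optimal policy, an $\epsilon$-optimal policy can be learned from $H^{O(1)}\log|\Pi|$ transitions, whatever the number of states. The reason is that the return of a smoothed policy is analytic in a neighborhood whose radius does not depend on $H$, so low-order terms of the importance weight determine it. The resulting estimator, SPACE, needs no value function, dual function or double samples. Stochastic gradient ascent on it reaches an approximate stationary point of the true return for any smooth policy class. The degree of the polynomial is very large, and we prove that it must grow with $C$.

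## 1 Introduction

In off-policy reinforcement learning (RL), a learner receives data generated by a behavior policy in a Markov decision process (MDP) and must return a nearly optimal policy. Importance sampling solves this problem with no modeling assumption, but its variance is exponential in the horizon (Precup et al., 2000; Liu et al., 2018). The usual remedy is *concentrability*: no policy visits a state-action pair more than $C$ times as often as the data do.

Exploiting this condition has required more than a class that contains the solution. Existing guarantees also assume one of the following:

- a class that represents the Bellman backup of every candidate (Antos et al., 2008; Chen and Jiang, 2019), which is the role of the dual class in the SBEED algorithm of Dai et al. (2018);
- a class that contains an occupancy ratio (Zhan et al., 2022; van der Laan and Kallus, 2026);
- bounded transition densities (Xie and Jiang, 2021), or linear action values for all policies (Tkachuk et al., 2024).

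Chen and Jiang (2019) conjectured that realizability and concentrability alone are insufficient, and Foster et al. (2022) proved this for independent transitions. The setting of Dai et al. (2018) differs in two respects: the data form a sample path of the behavior policy, and the policy being learned is smoothed. For such data, Jia et al. (2024) proved an exponential lower bound for policy *evaluation*, with a coefficient $C$ that grows with the horizon. To our knowledge, no sub-exponential upper bound for policy *optimization* from realizability alone was known, even for constant $C$ and constant accuracy.

**Contributions.** We show that trajectories and smoothing together remove the need for both the dual class and the value class. Our method is the *Smoothed Policy Analytic Continuation Estimator* (SPACE). For fixed $C$ and a fixed amount of smoothing:

- It evaluates any smoothed policy to accuracy $\epsilon$ from $H^{O(\log(1/\epsilon))}$ transitions, with no function class. The order of this exponent in $\epsilon$ is optimal (Theorems 6 and 8).
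- It yields an off-policy stochastic gradient method that reaches an approximate stationary point of the *true return*, for any smooth nonlinear parametrization (Theorem 5).
- With smoothing chosen according to $C$ and $\epsilon$, it learns an $\epsilon$-optimal policy from $H^{O(1)}\log|\Pi|$ transitions whenever $\Pi$ contains an optimal policy. This is our main result (Theorem 7), and it covers $Q^*$-realizability as a special case.

These results classify the dependence on the horizon and are not a practical recipe. Our degree is doubly exponential in $C\log(C/\epsilon)$. Part of this cost is unavoidable: the degree must be unbounded in $C$ for optimization, and exponential in $C$ for evaluation (Theorem 8).

## 2 Preliminaries

An MDP is a tuple $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with rewards $R(s,a)\in[0,1]$, initial distribution $d_0$ and horizon $H=1/(1-\gamma)\ge2$. The spaces are finite, and no bound depends on $|\mathcal S|$.

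The occupancy of a policy $\pi$ is $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s,a_t=a)$, with marginal $d^\pi(s)$. It solves the flow equation

$$\sum_a d(s,a)=(1-\gamma)d_0(s)+\gamma\sum_{s',a'}d(s',a')P(s|s',a').\tag{1}$$

Conversely, a positive solution $d$ of (1) is the occupancy of the policy $d(s,a)/d(s)$. The normalized return is $J(\pi)=\langle d^\pi,R\rangle\in[0,1]$, and $J^*$ is its maximum. We write $V^*,Q^*$ for the optimal value functions, and call a policy *optimal* if it is greedy for $Q^*$ at every state.

The behavior policy is $\pi_b$, and $\mu=d^{\pi_b}$. States that no policy reaches are discarded.

**Assumption 1 (Coverage).** For all $\pi,s,a$, we have $d^\pi(s,a)\le C\mu(s,a)$ and $\pi_b(a|s)\ge1/C$.

**Assumption 2 (Data).** The learner knows $\pi_b$, $\gamma$ and $C$. It observes $n$ independent length-$T$ trajectories of $\pi_b$, started from $d_0$.

Assumption 1 does not make the effect of an action short-lived. Let $s=(x,y)$, where $x$ is any uncontrolled Markov process and $y$ is a controlled variable with $\mu(y|x)\ge1/K$. For uniform $\pi_b$ the assumption holds with $C=K|\mathcal A|$, even if $y$ remembers actions for $H$ steps.

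**Remark (One sample path).** Suppose $d_0$ is stationary for $\pi_b$ and the path is $\beta$-mixing, as in Dai et al. (2018). Then $n$ segments separated by $g$ steps are within total variation distance $(n-1)\beta_g$ of independent ones (Yu, 1994). Theorems 6 and 7 therefore hold for a single path, with this amount added to the failure probability.

## 3 An Analytic View of the Return

Trajectories of $\pi_b$ reveal the $k$-th derivative of $J$ at $\pi_b$ at a cost of $H^{O(k)}$ samples. We ask how many derivatives determine $J$ at a distant policy. In a general MDP the number grows with $H$. This section gives the two ingredients that make it independent of $H$. Proofs are in Appendix A.

### 3.1 Smoothed Policies

For $\eta\in(0,1]$, call $\pi$ *$\eta$-smoothed* if $\pi\ge\eta\pi_b$. A policy with $|\log\pi|\le C_\pi$, as assumed by Dai et al. (2018), is $e^{-C_\pi}$-smoothed. Any policy can be smoothed by passing to

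$$\pi^\eta=(1-\eta)\pi+\eta\pi_b .$$

This changes about $\eta H$ decisions per episode, but near an optimal policy its cost does not involve $H$. Define

$$\operatorname{gap}(\pi)=\mathbb E_{s\sim\mu,\,a\sim\pi}[V^*(s)-Q^*(s,a)],$$

and let $\pi_\lambda^*$ be the optimal policy under entropy regularization of weight $\lambda>0$.

**Proposition 1 (Smoothing bias).** *Under Assumption 1,*

$$J^*-J(\pi^\eta)\le C\operatorname{gap}(\pi)+C\eta,\qquad J^*-J\big((\pi_\lambda^*)^\eta\big)\le C\eta+(1+C\eta)\lambda\log|\mathcal A|.$$

Assumption 1 bounds occupancies only from above. For smoothed policies it also bounds them from below.

**Lemma 2 (Two-sided coverage).** *Under Assumption 1, every $\eta$-smoothed $\pi$ satisfies $d^\pi(s)\ge\kappa_\eta\,\mu(s)$ for all $s$, where $\kappa_\eta=(\eta/(2C^2))^{3C}$.*

### 3.2 Analytic Continuation

A *complex policy* is a complex array $p(a|s)$ whose rows sum to one. Put $P_p(s,s')=\sum_ap(a|s)P(s'|s,a)$ and $R_p(s)=\sum_ap(a|s)R(s,a)$. The formula

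$$J(p)=(1-\gamma)\,d_0^\top(I-\gamma P_p)^{-1}R_p$$

extends the return holomorphically to every $p$ at which the inverse exists. In general, poles can lie within distance $O(1/H)$ of a real policy. Coverage keeps them away. Define

$$\varrho=\big(\eta/(4C^2)\big)^{3C+2}.$$

**Proposition 3 (Horizon-free analyticity).** *Under Assumption 1, let $\pi$ be $\eta$-smoothed and let $p$ be a complex policy with $|p-\pi|\le\varrho\,\pi_b$ entrywise. Then $I-\gamma P_p$ is invertible and $|J(p)|\le2$.*

The segment from $\pi_b$ to an $\eta$-smoothed policy consists of $\eta$-smoothed policies. Hence $J$ is bounded and analytic in a tube around this segment, and the width of the tube depends on neither $H$ nor $|\mathcal S|$.

## 4 Smoothed Policy Analytic Continuation Estimator

Fix a trajectory $\tau$ and a target $p$, and let $y_t=p(a_t|s_t)/\pi_b(a_t|s_t)-1$. The importance weight expands as

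$$\prod_{i\le t}(1+y_i)=\sum_k e_t^{(k)},$$

where $e_t^{(k)}$ is the $k$-th elementary symmetric polynomial of $y_0,\dots,y_t$. These terms can be updated like eligibility traces:

$$e_t^{(0)}=1\ \ (t\ge-1),\qquad e_{-1}^{(k)}=0,\qquad e_t^{(k)}=e_{t-1}^{(k)}+y_t\,e_{t-1}^{(k-1)}\quad(k\ge1).\tag{2}$$

Simply dropping the high-order terms gives a Taylor series that may diverge. We damp the terms instead. For $\epsilon\in(0,1)$, set

$$c=\frac{\varrho}{4C},\quad N=\Big\lceil4e^{1/c}\Big(\frac1c+\log\frac8\epsilon\Big)\Big\rceil,\quad T=\Big\lceil2H\log\frac{8(4CH)^N}{\epsilon}\Big\rceil,\quad B=2(2CH)^N.\tag{3}$$

The order $N$ does not depend on $H$. Let $X_1,X_2,\dots$ be independent with $\Pr(X_i=j)=c\,(1-e^{-1/c})^j/j$ for $j\ge1$. Let $\alpha_k=\Pr(X_1+\dots+X_k\le N)$, with $\alpha_0=1$. The SPACE estimator is

$$G(p;\tau)=(1-\gamma)\sum_{t<T}\gamma^tR(s_t,a_t)\sum_{k=0}^N\alpha_k\,e_t^{(k)}.\tag{4}$$

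**Theorem 4 (Bias and range).** *Under Assumptions 1 and 2, let $p$ be a complex policy with $|p-\pi|\le(\varrho/4)\pi_b$ for some $\eta$-smoothed $\pi$. Then*

$$|\mathbb E\,G(p;\tau)-J(p)|\le\epsilon .$$

*Moreover, as a polynomial in $(y_t)$, $G$ satisfies $|G|\le B$ whenever all $|y_t|\le2C$.*

The proof is in Appendix B. Allowing complex targets lets us control the bias of the gradient too. For a parametric class $\{\pi_w:w\in\mathbb R^d\}$ of $\eta$-smoothed policies, this gives the following method.

> **Algorithm 1: Off-policy gradient ascent with SPACE**
>
> 1. Choose $w_1$ and a stepsize $\zeta$.
> 2. For $i=1,\dots,n$:
>    - compute the traces (2) for $\pi_{w_i}$ along the trajectory $\tau_i$;
>    - set $w_{i+1}=w_i+\zeta\,\nabla_wG(\pi_{w_i};\tau_i)$.
> 3. Return $\widehat w$, drawn uniformly from $w_1,\dots,w_n$.

**Remark (No dual variable).** The double-sample problem (Baird, 1995) comes from a conditional expectation inside a square, and SBEED introduces its dual function to remove it. Our objective $\mathbb E\,G$ is a plain expectation over one trajectory, so the problem does not arise. An iteration costs $O(NT)$ arithmetic operations, plus $T$ evaluations of the policy and its gradient.

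## 5 Theoretical Analysis

We treat optimization, estimation and the total error in turn, under Assumptions 1 and 2, and then give lower bounds. Proofs are in Appendices C and D.

### 5.1 Convergence Analysis

**Theorem 5 (Convergence).** *Suppose every $\pi_w$ is $\eta$-smoothed. Suppose also that each map $w\mapsto\pi_w(a|s)$ is twice continuously differentiable, with gradient norm and Hessian operator norm at most $\Lambda$, where $\Lambda\ge1$. Let $\epsilon\in(0,1)$, and use (3) with accuracy $\epsilon'=\varrho\epsilon/(8\Lambda C)$. Set*

$$K_J=6(\Lambda C/\varrho)^2,\qquad\zeta=\frac{\epsilon^2}{4K_J\Lambda^2B^2},\qquad n=\Big\lceil\frac4{\zeta\epsilon^2}\Big\rceil.$$

*Then Algorithm 1 satisfies $\mathbb E\|\nabla_wJ(\pi_{\widehat w})\|^2\le\epsilon^2$.*

For fixed $C,\eta,\Lambda,\epsilon$, the sample size and the running time are polynomial in $H$. The guarantee concerns the true return and has no approximation term.

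### 5.2 Statistical Error

Let $\widehat J(\pi)=\frac1n\sum_iG(\pi;\tau_i)$.

**Theorem 6 (Statistical error).** *Let $\Pi$ be any finite class of $\eta$-smoothed policies, and let $n=\lceil2B^2\epsilon^{-2}\log(2|\Pi|/\delta)\rceil$. With probability at least $1-\delta$,*

$$\max_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|\le2\epsilon .$$

*The number of transitions is*

$$nT\le H^{D\log(2/\epsilon)}\log(2|\Pi|/\delta),\qquad D=\exp\big((2C/\eta)^{O(C)}\big).$$

In particular, one can compete with the best member of any smoothed class without realizability.

### 5.3 Error Decomposition

**Theorem 7 (Main result).** *Let $\Pi$ be any finite policy class and set $\eta=\epsilon/C$. Let $\widehat\pi$ maximize $\widehat J$ over $\{\pi^\eta:\pi\in\Pi\}$, with $n$ as in Theorem 6. With probability at least $1-\delta$,*

$$J^*-J(\widehat\pi)\le\underbrace{C\min_{\pi\in\Pi}\operatorname{gap}(\pi)}_{\text{approximation}}+\underbrace{\epsilon}_{\text{smoothing}}+\underbrace{4\epsilon}_{\text{estimation}} .$$

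*The number of transitions is at most*

$$H^{f(C,\epsilon)}\log(2|\Pi|/\delta),\qquad f(C,\epsilon)=\exp\big((2C/\epsilon)^{O(C)}\big).$$

*On the same event:*

1. *if $\Pi$ contains an optimal policy, then $J^*-J(\widehat\pi)\le5\epsilon$;*
2. *if $\Pi$ contains $\pi_\lambda^*$, then $J^*-J(\widehat\pi)\le5\epsilon+2\lambda\log|\mathcal A|$.*

If a value class $\mathcal F$ contains $Q^*$, the first case applies to its greedy policies, with $|\Pi|\le|\mathcal F|$. The second case is the target of SBEED. The bounds for SBEED (Dai et al., 2018; Touati and Vincent, 2020) charge for approximation in the value, policy and dual classes. Here only the policy class remains.

### 5.4 Lower Bounds

Say that a task *needs $n_0$ trajectories* if, for every $n\le n_0$ and every $T$, each algorithm fails with probability above $1/3$ on some finite instance. Both constructions below have two actions and uniform $\pi_b$. In both, $H\to\infty$ with the other parameters fixed.

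**Theorem 8 (The degree must grow).**

*(a) Let $K\ge1$ be an integer, $C=8K$ and $\eta^K\le1/8$. Suppose*

$$k=\Big\lfloor\frac{1}{8\eta^{K}}\log\frac1{32\epsilon}\Big\rfloor\ge1 .$$

*Then estimating the return of an $\eta$-smoothed policy to accuracy $\epsilon$ needs $\Omega(H^k)$ trajectories.*

*(b) Let $k$ be odd and $C=2^{10k^3+3}$. Then finding a $1/50$-optimal policy needs $\Omega(H^k)$ trajectories, even when $|\Pi|=2$ and $\Pi$ contains an optimal policy.*

For fixed $C\ge8$ and $\eta\le1/8$, Theorems 6 and 8(a) show that the optimal horizon exponent for evaluation is $\Theta(\log(1/\epsilon))$. The exponent diverges as $\eta\to0$, so Theorem 6 fails without smoothing. Part (b) shows that $f$ in Theorem 7 cannot be replaced by a universal constant, whatever factor depending on $C$ is placed in front.

## 6 Related Work

The lower bounds of Foster et al. (2022) and Jia et al. (2024) are consistent with Theorem 7. The former withholds trajectories, and the latter concerns evaluation with $C$ polynomial in $H$.

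Tkachuk et al. (2024, 2026) showed that trajectories help when the action values of all policies are linear in known features. Their bounds are polynomial in $C$ and $1/\epsilon$, unlike ours, but they need that structure. Krishnamurthy et al. (2025) left open whether a realizable policy class can be learned with resets to a covering distribution. Theorem 7 gives a positive answer in the discounted setting, for fixed $C$ and $\epsilon$, when a known policy generates that distribution.

Closest in form is the result of Sekhari et al. (2021). For MDPs of rank $d$, they evaluate policies by extrapolation from $H^{O(d)}$ episodes at fixed accuracy. Assumption 1 does not bound the rank. Hu and Wager (2023) truncate importance weights to a recent window, which requires the target policy to forget its past quickly.

Expansions of the return around the behavior policy appear in Tang et al. (2020) and Farias et al. (2022), and their first term is the surrogate of Kakade and Langford (2002). Their error bounds need a target close to the behavior policy, on a scale set by the horizon or the mixing time. The change of variable that takes us beyond the radius of convergence comes from the interpolation method of Barvinok (2016).

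Lemma 2 resembles perturbation bounds for finite chains (O'Cinneide, 1993; Touri and Nedić, 2014), with $C$ in place of the number of states. Lemma 10 and Proposition 3 similarly parallel the weight and Fourier-growth bounds for regular branching programs (Braverman et al., 2014; Reingold et al., 2013), with $C$ in place of the width.

## 7 Conclusion

With trajectories from a known covering policy, a realizable policy class can be learned at a cost polynomial in the horizon, for every fixed coverage and accuracy. The same estimator gives a convergent off-policy gradient method for smooth nonlinear policies.

The optimal degree remains open. For evaluation, our bounds on it differ by one exponential in $C$, and for optimization the gap is larger. We also leave open the case of an unknown behavior policy.

# Appendix

## A Properties of Smoothed Policies

For any function $V$ on $\mathcal S$ and any reward $g$, equation (1) gives

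$$\langle d^\pi,\;g+\gamma PV-V\rangle=\langle d^\pi,g\rangle-(1-\gamma)\langle d_0,V\rangle.\tag{5}$$

### A.1 Smoothing Bias

**Proof of Proposition 1.** By (5), $J^*-J(\pi')=\langle d^{\pi'},V^*-Q^*\rangle$ for every $\pi'$. In particular, $\operatorname{gap}(\pi_b)=J^*-J(\pi_b)\le1$. Since $V^*-Q^*\ge0$ and $d^{\pi'}(s)\le C\mu(s)$,

$$J^*-J(\pi^\eta)\le C\operatorname{gap}(\pi^\eta)\le C\operatorname{gap}(\pi)+C\eta .$$

For the second claim, let $J_\lambda(\pi')=\langle d^{\pi'},R-\lambda\log\pi'\rangle$, with maximum $J_\lambda^*\ge J^*$. The regularized optimal value satisfies the temporal consistency equation $R+\gamma PV_\lambda^*-V_\lambda^*=\lambda\log\pi_\lambda^*$ (Dai et al., 2018). Together with (5), this gives

$$J_\lambda^*-J_\lambda(\pi')=\lambda\sum_sd^{\pi'}(s)\,\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi_\lambda^*(\cdot|s)\big).$$

For $\pi'=(\pi_\lambda^*)^\eta$, convexity bounds each divergence by $\eta\,\mathrm{KL}(\pi_b\|\pi_\lambda^*)$. Hence

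$$J_\lambda^*-J_\lambda(\pi')\le C\eta\,\big(J_\lambda^*-J_\lambda(\pi_b)\big)\le C\eta\,(1+\lambda\log|\mathcal A|).$$

Finally, $J(\pi')\ge J_\lambda(\pi')-\lambda\log|\mathcal A|$. ∎

### A.2 Two-Sided Coverage

**Lemma 9 (Comparison).** *Suppose $\pi$ and $\pi'$ agree on a set $E$ of states. If $K\ge1$ and $d^{\pi'}(s,a)\le Kd^\pi(s,a)$ for all $s\notin E$ and all $a$, then this inequality holds everywhere.*

*Proof.* Let $u(s)=Kd^\pi(s)-d^{\pi'}(s)$ for $s\in E$. By (1),

$$u(s)=h(s)+\gamma\sum_{s'\in E}u(s')P_\pi(s',s),$$

where

$$h(s)=(K-1)(1-\gamma)d_0(s)+\gamma\sum_{s'\notin E,\,a}(Kd^\pi-d^{\pi'})(s',a)P(s|s',a)\ge0.$$

The Neumann series gives $u\ge0$. Multiplying by the common action probabilities on $E$ finishes the proof. ∎

**Proof of Lemma 2.** The idea is that a policy which nearly empties a set of states can be reflected into one which overfills it. Coverage limits how often this can be repeated.

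Let

$$\theta_j=\big(\eta/(2C^2)\big)^j,\qquad E_j=\{s:d^\pi(s)\le\theta_j\mu(s)\}.$$

These sets decrease with $j$. As long as $E_j\neq\emptyset$, we construct a strictly positive occupancy $m_j$ and a number $c_j\in(0,C-j/3]$ such that

$$m_j\ge(C/c_j)\,\mu\quad\text{on }E_j\times\mathcal A.\tag{6}$$

Since $m_j\le C\mu$, inequality (6) forces $c_j\ge1$. Start with $m_0=\mu$ and $c_0=C$.

Given $m_j$, let $q$ be the occupancy of the policy that follows $\pi$ on $E_j$ and the policy of $m_j$ elsewhere. We bound $q$ in two ways.

- On $E_j$ we have $q\le C\mu\le c_jm_j$, and off $E_j$ the policies of $q$ and $m_j$ agree. Lemma 9 gives $q\le c_jm_j$ everywhere.
- Off $E_j$ we have $d^\pi(s,a)\ge\eta\theta_j\mu(s,a)\ge(\eta\theta_j/C)\,q(s,a)$, and on $E_j$ the policy of $q$ is $\pi$. Lemma 9 gives $q\le\frac{C}{\eta\theta_j}d^\pi$ everywhere.

For $s\in E_{j+1}$, the bound $\pi\le C\pi_b$ gives $d^\pi(s,a)\le C\theta_{j+1}\mu(s,a)$. The second estimate then gives $q\le\mu/2\le m_j/2$ on $E_{j+1}\times\mathcal A$.

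Now put

$$m_{j+1}=\frac{(c_j+1)m_j-q}{c_j}.$$

This is an affine combination of solutions of (1). By the first estimate it is at least $m_j/c_j>0$, so it is an occupancy. On $E_{j+1}$ it is at least $m_j(c_j+\frac12)/c_j$. Thus (6) holds at step $j+1$ with

$$c_{j+1}=\frac{c_j^2}{c_j+1/2}=c_j-\frac{c_j}{2c_j+1}\le c_j-\frac13 .$$

It follows that $E_j\ne\emptyset$ implies $j\le3C-3$. Hence $E_{\lfloor3C\rfloor}$ is empty, which proves the lemma. ∎

### A.3 Analyticity

Write $\|g\|_1=\mathbb E_\mu|g|$. For a reward $g$, let $Q_g^\pi$ be the action-value function of $\pi$. Center it under the behavior policy:

$$A_g(s,a)=Q_g^\pi(s,a)-\sum_{a'}\pi_b(a'|s)Q_g^\pi(s,a').$$

**Lemma 10 (Total advantage).** *If $\pi$ is $\eta$-smoothed and $g$ is real, then $\|A_g\|_1\le L\|g\|_1$, where $L=4C/(\eta\kappa_{\eta/2})$.*

*Proof.* Let $u=\operatorname{sgn}A_g-\mathbb E_{a\sim\pi_b}\operatorname{sgn}A_g$ and $\pi'=\pi+(\eta/4)\pi_bu$. Since $|u|\le2$ and $u$ has mean zero under $\pi_b$, the array $\pi'$ is an $(\eta/2)$-smoothed policy. Apply (5) to $\pi'$ with $V=V_g^\pi$, and then Lemma 2:

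$$\langle d^{\pi'}-d^\pi,g\rangle=\frac\eta4\sum_sd^{\pi'}(s)\,\mathbb E_{a\sim\pi_b}|A_g(s,a)|\ge\frac{\eta\,\kappa_{\eta/2}}4\|A_g\|_1 .$$

Both occupancies lie between $0$ and $C\mu$, so the left side is at most $C\|g\|_1$. ∎

**Proof of Proposition 3.** The definitions give $L\varrho\le1/(4C)$. Let $\Delta=p-\pi$, whose rows sum to zero. On complex functions of the state, define

$$\mathcal K=\gamma P_\Delta(I-\gamma P_\pi)^{-1},\qquad\text{so that}\qquad(\mathcal Kg)(s)=\sum_a\Delta(a|s)A_g(s,a).$$

Applying Lemma 10 to the real and imaginary parts of $g$ gives $\|\mathcal Kg\|_1\le2L\varrho\|g\|_1\le\|g\|_1/2$. Therefore

$$I-\gamma P_p=(I-\mathcal K)(I-\gamma P_\pi)$$

is invertible.

Let $g_1=R_p+\gamma P_pV^\pi-V^\pi$. Then $g_1(s)=\sum_a\Delta(a|s)A_R(s,a)$, so $\|g_1\|_1\le L\varrho$. Moreover,

$$J(p)-J(\pi)=(1-\gamma)d_0^\top(I-\gamma P_p)^{-1}g_1=\big\langle d^\pi,(I-\mathcal K)^{-1}g_1\big\rangle .$$

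The modulus of this quantity is at most $2CL\varrho\le1/2$. ∎

## B Details of SPACE

**Proof of Theorem 4.**

*Range.* Suppose all $|y_t|\le2C$, so that $|e_t^{(k)}|\le\binom{t+1}k(2C)^k$. For $0<x<1$ and $k\ge0$,

$$\sum_{t\ge0}\binom{t+1}kx^t\le(1-x)^{-k-1}.\tag{7}$$

Let $G_k=(1-\gamma)\sum_{t\ge0}\gamma^tR(s_t,a_t)e_t^{(k)}$, computed along an infinite trajectory. By (7), the moduli of its terms sum to at most $(2CH)^k$. Since $0\le\alpha_k\le1$, we get $|G|\le B$. The targets in the theorem satisfy $|y_t|\le C+\varrho/4\le2C$.

*Truncation in time.* For $t\ge T$, use $\gamma^t\le\gamma^{T/2}\gamma^{t/2}$. Apply (7) with $x=\sqrt\gamma$, for which $1/(1-x)\le2H$. This gives

$$\Big|G-\sum_{k\le N}\alpha_kG_k\Big|\le4\gamma^{T/2}(4CH)^N\le\epsilon/2 .\tag{8}$$

*Taylor coefficients.* Let $p_z=\pi_b+z(p-\pi_b)$. For $|z|<1/(2CH)$, the absolute row sums of $\gamma P_{p_z}$ are below one. The Neumann series then gives

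$$J(p_z)=(1-\gamma)\sum_t\gamma^t\,\mathbb E\Big[R(s_t,a_t)\prod_{i\le t}(1+zy_i)\Big]=\sum_kz^k\,\mathbb EG_k .\tag{9}$$

*Change of variable.* Let $a=1-e^{-1/c}$, $h=e^{-1/c}/2$, and

$$\varphi(x)=-c\log(1-ax).$$

This is the generating function of $X_1$, so $\varphi(0)=0$ and $\varphi(1)=1$. For complex $|x|\le1+h$ we have $|ax|\le1-h$. Hence $1-ax$ has positive real part and modulus in $[h,2]$. It follows that

$$-c\log2\le\operatorname{Re}\varphi(x)\le1+c\log2,\qquad|\operatorname{Im}\varphi(x)|\le1.6\,c .$$

So $|\varphi(x)-t|\le2c$ for some $t\in[0,1]$, and $|\varphi(x)|\le2$. The policy $\pi_t=\pi_b+t(\pi-\pi_b)$ is $\eta$-smoothed, and

$$|p_{\varphi(x)}-\pi_t|\le2c\,|\pi-\pi_b|+2|p-\pi|\le(2cC+\varrho/2)\,\pi_b=\varrho\,\pi_b .$$

By Proposition 3, $F(x)=J(p_{\varphi(x)})$ is analytic and bounded by $2$ on the disc $|x|\le1+h$. Also $F(1)=J(p)$.

*Truncation in degree.* Write $F(x)=\sum_jF_jx^j$. Cauchy's estimate gives $|F_j|\le2(1+h)^{-j}$, so

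$$\Big|J(p)-\sum_{j\le N}F_j\Big|\le\frac2h\,e^{-Nh/2}\le\epsilon/2 .$$

The coefficients of $\varphi^k$ up to degree $N$ sum to $\alpha_k$, and they vanish for $k>N$. Substituting $z=\varphi(x)$ in (9) therefore gives $\sum_{j\le N}F_j=\sum_{k\le N}\alpha_k\mathbb EG_k$. Combining this with (8) proves the claim. ∎

## C Proof Details of the Theoretical Analysis

### C.1 Convergence Analysis

**Proof of Theorem 5.** Fix $w$ and a unit vector $v$. Let $\Delta$ and $\Delta'$ be the first and second derivatives of $\pi_w$ along $v$. Their rows sum to zero, and their entries are at most $\Lambda\le\Lambda C\pi_b$ in modulus. We apply Cauchy's estimate along $\xi\mapsto\pi_w+\xi\Delta$ three times.

- On $|\xi|\le\varrho/(\Lambda C)$, Proposition 3 gives $|J|\le2$. Hence $|D^2J[\Delta,\Delta]|\le4(\Lambda C/\varrho)^2$. The same argument along $\Delta'$ gives $|DJ[\Delta']|\le2\Lambda C/\varrho$. So $w\mapsto J(\pi_w)$ is $K_J$-smooth.
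- On $|\xi|\le\varrho/(4\Lambda C)$, Theorem 4 gives $|\mathbb EG-J|\le\epsilon'$. Hence $\|\mathbb E\nabla G-\nabla J\|\le4\Lambda C\epsilon'/\varrho=\epsilon/2$.
- On $|\xi|\le1/\Lambda$, all $|y_t|\le2C$. Hence $\|\nabla G\|\le\Lambda B$.

The rest is the argument of Ghadimi and Lan (2013), with a bias term. Write $J_i=J(\pi_{w_i})$. Smoothness and the inequality $2\langle u,u'\rangle\ge\|u\|^2-\|u-u'\|^2$ give

$$\mathbb E[J_{i+1}-J_i]\ge\frac\zeta2\Big(\mathbb E\|\nabla J_i\|^2-\frac{\epsilon^2}4\Big)-\frac{K_J\zeta^2\Lambda^2B^2}2 .$$

Summing over $i$ and using $J\in[0,1]$,

$$\frac1n\sum_i\mathbb E\|\nabla J_i\|^2\le\frac2{\zeta n}+\frac{\epsilon^2}4+K_J\zeta\Lambda^2B^2\le\epsilon^2 .\qquad∎$$

### C.2 Statistical Error and Error Decomposition

**Proof of Theorem 6.** By Hoeffding's inequality, for each $\pi$,

$$\Pr\big(|\widehat J(\pi)-\mathbb EG(\pi;\tau)|>\epsilon\big)\le2e^{-n\epsilon^2/(2B^2)}\le\delta/|\Pi|.$$

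Take a union bound and add the bias from Theorem 4. The count of transitions follows from (3), since $1/c=(2C/\eta)^{O(C)}$ and $H\ge2$. ∎

**Proof of Theorem 7.** On the event of Theorem 6 for the smoothed class, $J(\widehat\pi)\ge J(\pi^\eta)-4\epsilon$ for every $\pi\in\Pi$. Apply Proposition 1 with $C\eta=\epsilon\le1$. ∎

## D Proofs of the Lower Bounds

### D.1 Hiding the State

Each construction is a pair of MDPs indexed by $\theta\in\{0,1\}$, with actions $\pm1$. The process moves through a set of *internal* states, with zero reward and dynamics that do not depend on $\theta$. It leaves them at a time independent of the actions taken there. On leaving, it enters an absorbing state of reward $1$ with probability $(1+\theta\psi)/2$, and an absorbing state of reward $0$ otherwise. Here $\psi\in[-1,1]$ is determined by the internal path.

Let $W$ consist of the actions and the exit time. Put $v=\mathbb E\big[\mathbb E[\psi|W]^2\big]$ under $\pi_b$, with $\psi=0$ on episodes that never enter an internal state.

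We conceal internal states by a standard relabeling argument (cf. Foster et al., 2022; Jia et al., 2024). Replace each internal state by $M$ copies, one of which is chosen uniformly at every visit. Name all the copies by a uniformly random bijection. A policy on the copies induces a policy on the original states by averaging, so the bounds on state occupancy ratios are preserved. State-action ratios are at most twice the state ratios.

**Lemma 11.** *If $n\le1/(8v)$ and $M$ is large enough, every test of $\theta$ errs with probability above $1/3$ for some $\theta$ and some bijection.*

*Proof.* With probability at least $1-(nT)^2/M$, no copy occurs twice in the data. The names are then a uniformly random sequence of distinct names. So, up to this error in total variation, the data can be generated from $W$ and the outcome of each episode, without knowing $\theta$.

The $\chi^2$-divergence between the two laws of one such record is $v$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality bounds the total variation distance for $n$ records by $\sqrt{nv/2}\le1/4$. For large $M$, the two data laws are therefore at distance less than $1/3$. The two error probabilities then sum to more than $2/3$. ∎

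### D.2 Evaluation

**Proof of Theorem 8(a).** The target plays $+1$ with probability $1-\eta/2$ everywhere, so it is $\eta$-smoothed.

*Construction.* Consider a walk on $\{1,\dots,2K\}$ that starts uniformly and moves by the action, staying put if it would leave the set. Under the target, its stationary mass on $\{1,\dots,K\}$ is at most $(\eta/(2-\eta))^K\le\eta^K$. Fix $m$, depending only on $K$ and $\eta$, such that this mass is at most $2\eta^K$ after $m$ moves.

The MDP runs $k$ rounds, each made of $m$ slots of length $\ell=\lfloor H/(mk)\rfloor$. One uniformly random time in each slot is drawn at the start and stored in the state. The walk moves only at these times, and restarts uniformly at each round. A round has sign $+1$ if the walk ends above $K$, and $-1$ otherwise. The state also stores the clock and the product of the signs so far. At time $mk\ell\le H$ the process exits, with $\psi$ equal to the product of all $k$ signs.

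*Coverage.* The clock and the stored times are uncontrolled. Given them, under $\pi_b$, the position is uniform and independent of the stored product. That product is $+1$ in the first round and uniform afterwards. Each absorbing state is reached with probability $1/2$. So all state ratios are at most $4K$, and Assumption 1 holds with $C=8K$.

*Separation.* Under the target, the rounds are independent, so

$$\mathbb E\psi\ge(1-4\eta^K)^k\ge e^{-8\eta^Kk}\ge32\epsilon .$$

Since $\gamma^H\ge1/4$, the returns for $\theta=0$ and $\theta=1$ differ by at least $4\epsilon$. An $\epsilon$-accurate estimate therefore determines $\theta$.

*Information.* The expected sign of a round, given the $m$ sampled actions, is a function $\chi:\{\pm1\}^m\to[-1,1]$ with mean zero. Averaging over the stored times gives $\sum_{S\ne\emptyset}\widehat\chi(S)\prod_{i\in S}\bar a_i$, where $\bar a_i$ is the mean action in slot $i$ and $\widehat\chi$ denotes Fourier coefficients. Its second moment under $\pi_b$ is

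$$\sum_{S\ne\emptyset}\widehat\chi(S)^2\,\ell^{-|S|}\le1/\ell .$$

Rounds are independent, so $v\le\ell^{-k}$. Lemma 11 completes the proof. ∎

### D.3 Optimization

**Proof of Theorem 8(b).** Let $m=10k^3+1$, $q=1/(\gamma H)$ and $p=16mq$. Take $H$ large enough that $p+q\le1/2$.

*Construction.* At the start state, action $-1$ leads to an absorbing state of reward $1/3$. Action $+1$ leads to a uniformly random internal state $w\in\{\pm1\}^m$, which we view as a queue. The start state has reward zero. At each internal step, one of three things happens:

- with probability $q$, the process exits;
- with probability $p$, the current action is appended to the queue and the oldest entry is dropped;
- otherwise, the queue is unchanged.

At exit, $\psi(w)$ is the average of $\prod_{i\in S}w_i$ over all $k$-element sets $S$. The class $\Pi$ consists of the two deterministic policies that play $+1$ at every state except possibly the start.

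*Coverage.* Under $\pi_b$ the queue stays uniform, and the exit time is uncontrolled. So all state ratios are at most $2^{m+1}$, and Assumption 1 holds with $C=2^{m+2}$.

*Values.* Let $U$ be $(1-\gamma)$ times the value of always playing $+1$. Put $\beta=8m/(8m+1)$, so that $\beta^m\ge7/8$. Let $w^{(j)}$ be $w$ after $j$ entries $+1$ have been appended. Solving the Bellman equation gives

$$U(w)=\frac14+\frac{\theta(1-\beta)}4\sum_{j\ge0}\beta^j\,\psi(w^{(j)}).$$

For $\theta=0$, every policy has normalized value $1/4$ at internal states. For $\theta=1$, we have $\psi(w^{(j)})=1$ for $j\ge m$, so $U\ge\frac14+\frac14(2\beta^m-1)\ge\frac7{16}$.

*Realizability.* Let $\theta=1$. It suffices to show that $U$ does not decrease when the newest entry is changed from $-1$ to $+1$, since $U$ then solves the optimality equation. The change in $U$ is a positive multiple of

$$\sum_{j=0}^{m-1}\beta^j\,\psi_{k-1}(u_j).$$

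Here $u_j\in\{\pm1\}^{m-1}$ lists the other entries after $j$ further appends, and $\psi_{k-1}$ averages products over $(k-1)$-element sets.

Let $\bar u$ denote the mean entry of $u$. Comparing sampling with and without replacement gives

$$|\psi_{k-1}(u)-\bar u^{\,k-1}|\le\frac{(k-1)(k-2)}{m-1}\le\frac{k^2}m .$$

Since $k-1$ is even, $\bar u^{\,k-1}\ge0$. At least $j$ entries of $u_j$ equal $+1$. Hence at least $(m-1)/(4k)$ indices $j$ have $\bar u_j\ge1-1/(2k)$, and for these $\bar u_j^{\,k-1}\ge1/2$. The sum is therefore at least

$$\frac78\cdot\frac12\cdot\frac{m-1}{4k}-k^2>0 .$$

So $\Pi$ contains an optimal policy for both values of $\theta$.

*Separation.* The optimal first action is $+1$ if $\theta=1$ and $-1$ if $\theta=0$. A policy that takes the wrong one with probability at least $1/2$ loses at least $\gamma/24\ge1/48$. A $1/50$-optimal policy therefore determines $\theta$.

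*Information.* Given the exit time, appends occur independently with probability $p/(1-q)\le2p$. Products that involve an initial entry of the queue have mean zero. Thus

$$\mathbb E[\psi|W]=\sum_I\nu(I)\prod_{t\in I}a_t ,$$

where $I$ ranges over $k$-element sets of times. The coefficient $\nu(I)$ is the probability that a random $k$-element subset of the final queue was appended at the times in $I$. These coefficients do not depend on the internal actions, they sum to at most one, and each is at most $(2p)^k$. By orthogonality,

$$v\le(2p)^k\le(64m/H)^k .$$

Lemma 11 completes the proof. ∎
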